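# Minimax Estimation of Doubly Robust Functionals from an Arbitrary Density Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robins, Li, Tchetgen Tchetgen and van der Vaart showed that a doubly robust functional with Hölder nuisance functions can be estimated as fast as if the weighted covariate density $g$ were known, provided $g$ is smooth enough. We remove the smoothness assumption on $g$ and suppose only that an estimate with $L_q$ error $n^{-\tau}$ is available. We determine the minimax exponent for every $\tau$: for all nuisance smoothness when $q=2$, and for all $q\in[2,\infty]$ when the nuisance exponents are at most one. For every such $q$ and all smoothness, their sufficient condition, read as a condition on $\tau$, is the exact threshold for the known-density rate. Their rate theorem therefore extends to every class of densities with the metric entropy of their Hölder ball.

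## 1 Introduction

Robins, Li, Tchetgen Tchetgen and van der Vaart (2008, 2016), hereafter RLTV, used higher order influence functions to estimate a class of doubly robust functionals. The class contains the mean of a response missing at random, and hence each arm of an average treatment effect. It also contains the expected conditional covariance. Apart from a sign and an ordinary mean, each member has the form
$$\psi=\int_{[0,1]^d} b\,p\,g\,dx ,$$
where $b$ and $p$ are ratios of conditional expectations and $g$ is a weighted covariate density.

Let $b$ and $p$ have Hölder exponents $\beta_b\le\beta_p$, and put
$$s_b=\beta_b/d,\qquad s_p=\beta_p/d,\qquad s=s_b+s_p .$$
For $s>1/2$ the parametric rate is attainable. For $s<1/2$ and known $g$, the minimax rate is $n^{-2s/(1+2s)}$; the lower bound is in Robins et al. (2009). The main theorem of RLTV (2016, Section 4.1) attains this rate with $g$ unknown, if $g$ has Hölder exponent $\beta_g$ and $\tau=\beta_g/(2\beta_g+d)$ satisfies
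$$\tau>\tau_*:=s_p\,\frac{1-2s}{1+2s}. \tag{1}$$
This is their inequality (2), rearranged. They do not show that it is needed. For the case where it fails and $\beta_b=\beta_p$, they announce a slower rate and conjecture that it is minimax.

The number $n^{-\tau}$ is the error of their estimate of $g$. We ask what can be achieved from *any* estimate of that accuracy, however it was obtained and however rough $g$ is. There are four answers.

1. With $L_2$ error $n^{-\tau}$, the minimax exponent is
$$\min\Big\{\frac{2s}{1+2s},\ \ \frac{s\,(3+\tau/s_p)}{2+2s},\ \ s+2\tau\Big\} \tag{2}$$
for all $\beta_b,\beta_p,d$ and $\tau$ with $s<1/2$.
2. For every $q\in[2,\infty]$, the value $\tau_*$ is the exact threshold for the known-density rate.
3. For $\beta_p\le1$ we find the exponent for every $q\in[2,\infty]$. At $q=\infty$ it has infinitely many phases, and for small $\tau$ it exceeds the conjectured exponent.
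4. The exponent (2), with $\tau=1/(2+\gamma)$, is attainable whenever $g$ lies in a class of $L_2$ entropy $O(\epsilon^{-\gamma})$. If $\beta_p\le2\beta_b$, no larger exponent holds for all such classes.

Our lower bounds use rough densities, so they say nothing about Hölder balls for $g$. When $q>2$, $\beta_p>1$ and $\tau<\tau_*$, we bound the exponent but do not in general determine it.

**Earlier work.** The bias bounds of RLTV and of Robins et al. (2017) use high powers of the density error, measured in $L_\infty$ or in $L_q$ with $q$ large. Sufficiency of (1) for $q=\infty$ is thus in essence theirs. So is the truncation of third order terms along a hyperbola, which we use. Under an $L_2$ bound alone, powers beyond the second give no further decay.

Liu et al. (2017) removed density smoothness for $s>1/2$. Newey and Robins (2018) and McClean et al. (2024) reduce bias by undersmoothing nuisance estimates on separate samples, and we borrow this idea. Models defined by a ball around a given estimate were studied by Balakrishnan et al. (2023) and, together with smoothness restrictions, by Bonvini et al. (2024).

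That an unrestricted density can slow a minimax rate was shown by Aronow and Lopatto (2026) for a constant variance and by Hou and Li (2026) for a conditional treatment effect. The preprint arXiv:2612.45279 credits Park (2026), which we have not seen, with such a result for the expected conditional covariance. The limit $\tau\to0$ of our lower bound is a statement of that kind, and we claim no novelty for it.

Section 2 gives the model and Section 3 the rates. Section 4 constructs the estimators, Section 5 gives the lower bounds, and Section 6 treats entropy classes. Two longer proofs are in the Appendix. Constants $c,C>0$ may depend on the fixed parameters, but not on $n$, the law or the density estimate. All statements are for sufficiently large $n$.

## 2 The Class of Functionals and the Model

We observe $n$ independent copies of $O$, which contains $X\in[0,1]^d$ with density $f$. Let $W,U,V$ be known functions of $O$, and set
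$$g=f\,E[W|X],\qquad b=\frac{E[U|X]}{E[W|X]},\qquad p=\frac{E[V|X]}{E[W|X]},\qquad \psi=\int bpg\,dx .$$
In the notation of RLTV, $(W,U,V)=\pm(H_1,-H_3,-H_2)$ and their functional is $E[H_4]\mp\psi$. If $H_4$ has bounded variance, its mean does not affect any rate below.

**Example 1: Missing at random.** For a response $Y$ observed when $A=1$, take $(W,U,V)=(A,AY,1)$. Then $p$ is the inverse propensity score and $\psi=E[Y]$.

**Example 2: Expected conditional covariance.** Take $(W,U,V)=(1,Y,A)$. Then $E[\mathrm{Cov}(Y,A|X)]=E[AY]-\psi$.

Fix $K>1$. The model $\mathcal M$ consists of all laws satisfying Ai)–Aiii).

Ai) $f\le K$, $|W|\le K$ and $E[U^2+V^2|X]\le K$.

Aii) $K^{-1}\le g\le K$.

Aiii) $b$ and $p$ lie in the Hölder balls of radius $K$ with exponents $\beta_b$ and $\beta_p$. For integer $\beta$ this means Lipschitz derivatives of order $\beta-1$.

Given a measurable $\bar g$ with values in $[K^{-1},K]$, the submodel $\mathcal M_q(\bar g,\delta)$ also requires

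Aiv) $\|g-\bar g\|_q\le\delta$.

One may think of $\bar g$ as computed from a training sample on which we condition. Neither $g$ nor $\bar g$ need be continuous.

For lower bounds we assume the following.

**Condition N.** $O=(X,Z)$, and $W,U,V$ are functions of $Z$. Under some law $\nu$ of $Z$ they are bounded and linearly independent. The product $F^\circ$ of the uniform law and $\nu$ satisfies Ai)–Aiii) with some constant smaller than $K$.

Both examples satisfy Condition N when $K$ is large enough.

## 3 Rates of Convergence and Minimaxity

From now on $s<1/2$, $\tau>0$ and $2\le q\le\infty$. Unless stated otherwise $\delta=n^{-\tau}$, and $\delta^\infty=0$. Define
$$R_n(q)=\sup_{\bar g}\ \inf_{\hat\psi}\ \sup_{\mathcal M_q(\bar g,\delta)}\{E(\hat\psi-\psi)^2\}^{1/2}.$$
For integers $m\ge0$ let
$$c_m=m(m+1)-\Big(m+1-\frac{s}{s_b}\Big)_+-\Big(m+1-\frac{s}{s_p}\Big)_+ ,\qquad \rho_m=\frac{(m+2)s+\tau c_m}{m+1+2s},$$
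and put
$$\rho(q)=\min\Big\{s+q\tau,\ \min_{m\ge0}\rho_m\Big\}.$$
The first two entries of (2) are $\rho_0$ and $\rho_1$. Lemma 5 below shows that $\rho(2)$ equals (2).

**Theorem 1.**

(a) If $q=2$ or $\beta_p\le1$, then $R_n(q)\le C\,n^{-\rho(q)}(\log n)^3$.

(b) Under Condition N, for all $q,\beta_b,\beta_p$ and every $\eta>0$,
$$R_n(q)\ge c\,n^{-\min_m\rho_m}\qquad\text{and}\qquad R_n(q)\ge c_\eta\,n^{-\rho(q)-\eta}.$$
These bounds hold already for a constant $\bar g$.

For $q=2$ we have a more precise upper bound. Let $\ell_n=1$ if $\beta_b<\beta_p$ and $\ell_n=\log n$ if $\beta_b=\beta_p$.

**Theorem 2.** For every $\delta\in(0,1]$ there is an estimator whose root mean squared error on $\mathcal M_2(\bar g,\delta)$ is at most $C\mathcal E_n(\delta)$, where
$$\mathcal E_n(\delta)=n^{-2s/(1+2s)}+\ell_n\big(\delta^{1/s_p}n^{-3}\big)^{s/(2+2s)}+\delta^2n^{-s}\log n .$$
The constant does not depend on $\delta$.

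**Corollary 3.** Assume Condition N, and let $q,\beta_b,\beta_p$ be arbitrary.

- If $\tau>\tau_*$, then $R_n(q)\asymp n^{-\rho_0}$.
- If $\tau=\tau_*$, then $cn^{-\rho_0}\le R_n(q)\le C\ell_nn^{-\rho_0}$.
- If $\tau<\tau_*$, then $R_n(q)\ge cn^{-\rho_1}$ with $\rho_1<\rho_0$.

*Proof.* The difference $\rho_1-\rho_0$ has the sign of $\tau-\tau_*$. Also $s+2\tau_*\ge\rho_0$, strictly if $s_b<s_p$. Apply Theorems 1(b) and 2, using $\mathcal M_q\subset\mathcal M_2$. ∎

When $q=2$, $\beta_b<\beta_p$ and $\min(\rho_0,\rho_1)<s+2\tau$, the same two theorems determine the risk up to a constant factor.

For $q=\infty$ and arbitrary smoothness, we determine the exponent up to $O(\tau)$. Let $D$ be the dimension of the space of polynomials of degree less than $\beta_p$ in $d$ variables.

**Proposition 4.** For all $\beta_b,\beta_p$ we have $R_n(\infty)\le C\,n^{-\rho(\infty)+3D\tau}\log n$.

**Comparison with the conjectured rate.** For $\beta_b=\beta_p$, the exponent in equation (3) of RLTV (2016) is
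$$\frac12-\frac{\tau(m^*+1)^2}{s},\qquad m^*=\Big\lceil\Big\{s^2+\frac{s(1-2s)}{2\tau}\Big\}^{1/2}-1-s\Big\rceil .$$
No rounding occurs at the points $\tau=s(1-2s)/\{2(j+1)(j+1+2s)\}$, $j=0,1,\dots$. There $m^*=j$ and the exponent is $s+2(j+1)\tau$. For $m\ge1$,
$$\rho_m-\{s+2(j+1)\tau\}=\tau\,\frac{(m-j-1)(m-j-2)+j(j-1)}{m+1+2s},$$
and for $m=0$ the numerator is $2j(j+1)$. So the conjectured exponent equals $\rho(\infty)$ for $j=0,1$ and is strictly smaller for every $j\ge2$.

As $\tau\to0$ along these points, the conjectured exponent is $s+\sqrt{2s(1-2s)\tau}+O(\tau)$. Since $c_m=m^2+O(m)$, Theorem 1(b) and Proposition 4 give instead
$$s+2\sqrt{s(1-2s)\tau}+O(\tau)$$
at every smoothness.

**The origin of the exponents.** The exponent $\rho_m$ balances the size $\mathcal B$ of a term containing $m$ density errors against the variance $\mathcal V$ of its unbiased estimator. For $k>0$ and $\lambda_b,\lambda_p\in[0,1]$ put
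$$k_b=k\delta^{\lambda_b/s_b},\quad k_p=k\delta^{\lambda_p/s_p},\quad \mathcal B=k_b^{-s_b}k_p^{-s_p}\delta^m,\quad \mathcal V=\frac{k^{m-1}k_bk_p}{n^{m+2}}. \tag{3}$$

**Lemma 5.**

(i) Always $\min(\mathcal B,\mathcal V^{1/2})\le n^{-\rho_m}$.

(ii) Suppose $m$ minimizes $\rho_m$. Take $\lambda_b=1\{m+1>s/s_b\}$ and $\lambda_p=1\{m\ge1\}$, and choose $k$ so that $\mathcal B^2=\mathcal V$. Then $\mathcal B=n^{-\rho_m}$ and $k_b,k_p\ge n$. In particular $\rho_m\ge s+m\tau$.

*Proof.* The product $\mathcal B^{m+1}\mathcal V^s$ does not involve $k$. It equals $n^{-(m+2)s}$ times $\delta$ to the power
$$m(m+1)-\lambda_b(m+1-s/s_b)-\lambda_p(m+1-s/s_p)\ \ge\ c_m .$$
Hence
$$\mathcal B^{m+1}\mathcal V^s\le n^{-(m+1+2s)\rho_m}, \tag{4}$$
which gives (i). Because $1<s/s_p\le2$, the choice in (ii) gives equality in (4), so $\mathcal B=n^{-\rho_m}$.

If $m=0$, then $k_b=k_p=k=n^{2/(1+2s)}\ge n$. Suppose $m\ge1$ and $k_p<n$. Replace $(m,\lambda_p)$ by $(m-1,0)$, keeping $k$ and $\lambda_b$. This leaves $\mathcal B$ unchanged and multiplies $\mathcal V$ by $n/k_p>1$. By (4), $\rho_{m-1}<\rho_m$, a contradiction. The same argument gives $k_b\ge n$ when $\lambda_b=1$. Otherwise $k_b=k\ge k_p$. ∎

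## 4 The Estimators

### 4.1 Initial estimators and variance calculations

Let $d\mu=\bar g\,dx$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mu)$. Put
$$G=g/\bar g=1+r .$$
Then $K^{-2}\le G\le K^2$ and $\|r\|_q\le C\delta$.

Halve the coordinates of the cube in cyclic order. At level $j$ this gives $2^j$ boxes of diameter at most $C2^{-j/d}$. Let $\mathcal S_j$ consist of the functions that are polynomials of degree less than $\beta_p$ on each box. Let $\Pi_j$ be the orthogonal projection onto $\mathcal S_j$ in $L_2(\mu)$.

Its kernel $\Pi_j(x,y)$ vanishes unless $x$ and $y$ share a box. By equivalence of norms on polynomials and the bounds on $\bar g$, the kernel is bounded by $C2^j$. So the $\Pi_j$ are uniformly bounded on $L_\infty$, and Taylor's theorem gives
$$\|b-\Pi_jb\|_\infty\le C2^{-js_b},\qquad \|p-\Pi_jp\|_\infty\le C2^{-js_p}. \tag{5}$$
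The same holds for the projections in $L_2(g\,dx)$.

We split the data into a fixed number of subsamples, each of size proportional to $n$. Each definition involving $\mathbb P_n$ uses the average over a new subsample.

**Lemma 6.** There are an integer $J$ with $cn\le2^J\le n$ and independent estimators $\hat b,\hat p\in\mathcal S_J$ such that, uniformly on $\mathcal M$,
$$\|E\hat b-b\|_\infty\le Cn^{-s_b},\qquad \sup_xE\hat b(x)^2\le C,\qquad \mathrm{Var}\langle\hat b,\phi\rangle\le C\|\phi\|^2/n\ \text{ for all }\phi .$$
The same bounds hold for $\hat p$, with $s_p$ in place of $s_b$.

The proof is in the Appendix. These estimators need not be consistent. Their small bias is what will let us stop at the square of the density error.

Say that a random linear functional $\hat w$ *estimates* a function $w$ if $\|w\|_\infty\le C$ and, for all $\phi$,
$$E\hat w(\phi)=\langle w,\phi\rangle,\qquad \mathrm{Var}\,\hat w(\phi)\le C\|\phi\|^2/n .$$
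Say that a random function $F$ has *cost* $\Lambda\ge1$ if $\langle F,\cdot\rangle$ estimates $EF$ and $\sup_xEF(x)^2\le C\Lambda$.

**Lemma 7.** Let $t$ be fixed. Suppose $\hat w$ estimates $w$, the functions $F_1,\dots,F_t$ have costs $\Lambda_1,\dots,\Lambda_t$, and all are independent. Then $\hat w(F_1\cdots F_t)$ has mean $\langle w,\prod_iEF_i\rangle$ and variance at most $C\Lambda_1\cdots\Lambda_t/n$.

*Proof.* Suppose a functional $\hat z$ has mean $\langle z,\cdot\rangle$ with $z$ bounded, and variance at most $C\Lambda\|\phi\|^2/n$ with $\Lambda\ge1$. Conditioning on an independent $F_i$ gives
$$\mathrm{Var}\,\hat z(F_i\phi)\le C\Lambda E\|F_i\phi\|^2/n+\mathrm{Var}\langle F_i,z\phi\rangle\le C\Lambda\Lambda_i\|\phi\|^2/n .$$
Iterate, and take $\phi=1$. ∎

Put $\tilde b=b-E\hat b$ and $\tilde p=p-E\hat p$. These functions are not random. Their suprema are $O(n^{-s_b})$ and $O(n^{-s_p})$, and they satisfy (5) for $j\ge J$. By Lemma 7 the first order estimator
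$$\hat\psi_1=\mathbb P_n[U\hat p+V\hat b-W\hat b\hat p]$$
has variance $O(1/n)$ and mean $\psi-\tilde\psi$, where
$$\tilde\psi=\int G\,\tilde b\,\tilde p\,d\mu .$$
It remains to estimate $\tilde\psi$. Define
$$\hat u(\phi)=\mathbb P_n[(U-W\hat b)\phi],\qquad \hat v(\phi)=\mathbb P_n[(V-W\hat p)\phi],\qquad \hat r(\phi)=\mathbb P_n[W\phi]-\int\phi\,d\mu .$$
These are independent. Conditioning on $\hat b,\hat p$ and using Lemma 6 shows that they estimate $u=G\tilde b$, $v=G\tilde p$ and $r$. Any fixed number of independent copies of $\hat r$ is available.

If $\hat w$ estimates $w$ and $j\ge J$, then the function $\Pi_j\hat w(x):=\hat w(\Pi_j(x,\cdot))$ has mean $\Pi_jw$ and cost $2^{j-J}\asymp2^j/n$. Indeed $\|\Pi_j(x,\cdot)\|^2\le C2^j$ and $\langle\Pi_j\hat w,\phi\rangle=\hat w(\Pi_j\phi)$. The function $\Delta_j\hat w$ has the same cost, where $\Delta_J=\Pi_J$ and $\Delta_j=\Pi_j-\Pi_{j-1}$ for $j>J$.

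### 4.2 Case 1: The density error is bounded in mean square

Put
$$k_0=n^{2/(1+2s)},\qquad k_1=(n^3\delta^{-1/s_p})^{1/(2+2s)},\qquad L=\lfloor\log_2\min(k_0,k_1)\rfloor .$$
Both $k_0$ and $k_1$ are at least $n$, so $L\ge J$. Let $\Omega$ be the set of pairs $J\le i,j\le L$ with
$$2^{(i+j)/2}n^{-3/2}\le\delta\,2^{-is_b-js_p}.$$
Our estimator is
$$\hat\psi=\hat\psi_1+\hat u(\Pi_L\hat v)-\sum_{(i,j)\in\Omega}\hat r\big(\Delta_i\hat u\cdot\Delta_j\hat v\big). \tag{6}$$

*Proof of Theorem 2.* Write $\Pi=\Pi_L$. Substituting $u=\tilde b+r\tilde b$ and $v=\tilde p+r\tilde p$ verifies the identity
$$\tilde\psi=\langle u,\Pi v\rangle-\langle r,\Pi\tilde b\,\Pi\tilde p\rangle-\langle r\tilde b,\Pi(r\tilde p)\rangle+\int G(\tilde b-\Pi\tilde b)(\tilde p-\Pi\tilde p)\,d\mu .$$
The third term is $O(\delta^2n^{-s})$ and the fourth is $O(k_0^{-s}+k_1^{-s})$. The first is the mean of $\hat u(\Pi\hat v)$, whose standard deviation is at most $C2^{L/2}/n\le Ck_0^{-s}$.

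The inner product in the second term is the sum over $J\le i,j\le L$ of the blocks
$$\langle r,\Delta_i\tilde b\,\Delta_j\tilde p\rangle=O(\delta\,2^{-is_b-js_p}).$$
For $(i,j)\in\Omega$, the statistic in (6) has standard deviation $O(2^{(i+j)/2}n^{-3/2})$. Its mean is the corresponding block with $(u,v)$ in place of $(\tilde b,\tilde p)$.

For fixed $i$, the retained values of $j$ form an initial segment, so their $\Delta_j$ sum to a single projection $\Pi'$. The error caused by the replacement is at most
$$\|r\|\big(\|r\tilde b\|\,\|\Pi'v\|_\infty+\|\Delta_i\tilde b\|_\infty\|r\tilde p\|\big)\le C\delta^2n^{-s}.$$
There are $O(\log n)$ values of $i$.

The omitted blocks and the standard deviations of the retained blocks together contribute at most
$$C\sum_{i=J}^{L}\sum_{j\in\mathbb Z}\min\big(\delta2^{-is_b-js_p},\,2^{(i+j)/2}n^{-3/2}\big)\le C\sum_{i=J}^L\big(\delta n^{-3s_p}2^{i(s_p-s_b)}\big)^{1/(1+2s_p)} .$$
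Here we summed two geometric series in $j$. Since $\delta n^{-3s_p}=k_1^{-2s_p(1+s)}$, the $i$th term on the right equals
$$k_1^{-s}\,(2^i/k_1)^{(s_p-s_b)/(1+2s_p)}.$$
The sum is therefore at most $C\ell_nk_1^{-s}$. ∎

This also proves Theorem 1(a) for $q=2$.

**Remark (unknown accuracy).** The method of Lepski (1990) removes the need to know $\delta$. For $0\le j\le\log_2n$, take the interval centred at (6) with $\delta=2^{-j}$ and of radius $\mathcal E_n(2^{-j})\log n$. Report the midpoint of the last nonempty running intersection. If $\|g-\bar g\|_2\le2^{-j}$, Chebyshev's inequality shows that intervals $0,\dots,j$ all contain $\psi$ with probability $1-O(1/\log n)$. On that event the error is at most $2\mathcal E_n(2^{-j})\log n$.

### 4.3 Case 2: The density error is bounded in a stronger norm

Now take $2^L\asymp n^2$, and fix an integer $M\ge1/(2\tau)$. Let $b_j,p_j$ be the projections of $\tilde b,\tilde p$ onto $\mathcal S_j$ in $L_2(g\,dx)$. Orthogonality and (5) give
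$$\tilde\psi=\int Gb_Jp_J\,d\mu+\sum_{j=J+1}^L\int G(b_j-b_{j-1})(p_j-p_{j-1})\,d\mu+O(n^{-2s}). \tag{7}$$
The remainder is negligible, since $2s>\rho_0$.

We put each increment over a common denominator and expand only the denominator. The numerator is then a polynomial of fixed degree that keeps the small size $2^{-js}$ of the increment.

*Proof of Theorem 1(a) for $\beta_p\le1$.* Here $\Pi_j$ is a conditional expectation. Write $G_j,r_j,u_j,v_j$ for the images of $G,r,u,v$ under $\Pi_j$. Then $b_j=u_j/G_j$ and $p_j=v_j/G_j$.

Let $R=\delta+\sup_j|r_j|$. It is bounded, and $\|R\|_q\le C\delta$ by Doob's inequality. So for each fixed integer $a\ge0$,
$$\int R^a\,d\mu\le C(\delta^a+\delta^q). \tag{8}$$

*Step 1: the denominators.* For $J\le i<j$ define
$$A^b_{ji}=G_i\,\Delta_ju-u_i\,\Delta_jr=G_i\big\{(b_{j-1}-b_i)\Delta_jr+G_j(b_j-b_{j-1})\big\}, \tag{9}$$
and define $A^p_{ji}$ in the same way from $v$. The first term of (7) is $\int u_Jv_J/G_J\,d\mu$, and the $j$th increment is
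$$\int\frac{A^b_{j,j-1}\,A^p_{j,j-1}}{(1+r_j)(1+r_{j-1})^2}\,d\mu .$$
Its numerator is $O(2^{-js})$.

Replace the reciprocal of each denominator, including $G_J$, by its Taylor polynomial of degree $M$ at zero. The denominators are bounded below along the segment to zero. By (8), the total error is $O\{n^{-s}(\delta^{M+1}+\delta^q)\}$. By Lemma 7, the expanded first term has an unbiased estimator of variance $O(1/n)$.

*Step 2: the numerators.* Fix $j$ and put $k=2^j$. The second form in (9) gives
$$|A^b_{ji}|\le C(2^{-is_b}R+k^{-s_b}),\qquad |A^b_{ji}-A^b_{j,i-1}|\le C2^{-is_b}R\quad(i>J). \tag{10}$$
Let $i_0$ be the least $i\ge J$ with $2^{-is_b}\delta\le k^{-s_b}$. For large $n$ we have $i_0<j$. Split $A^b_{j,j-1}$ into the piece $A^b_{ji_0}$, indexed by $i_0$, and the pieces $A^b_{ji}-A^b_{j,i-1}$, indexed by $i_0<i<j$.

By the first form in (9), piece $i$ is a difference of two products. Each product has one factor of level $j$ and one of level $i$. There are two cases.

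- If $i=J$, put $\lambda_b=0$. With $\delta$ in place of $R$, the bound (10) is $O(k^{-s_b})$. The factor of level $i$ has cost one.
- If $i>J$, define $\lambda_b\in[0,1]$ by $2^i=k\delta^{\lambda_b/s_b}$. With $\delta$ in place of $R$, the bound (10) is $O(k^{-s_b}\delta^{1-\lambda_b})$; for $i=i_0$ this uses the minimality of $i_0$. The factor of level $i$ has cost of order $(k/n)\delta^{\lambda_b/s_b}$.

Split $A^p_{j,j-1}$ in the same way, with index $l$ and parameter $\lambda_p$.

*Step 3: selection of terms.* Let $T$ be the integral of the product of piece $i$, piece $l$ and the homogeneous Taylor term of degree $t\le M$. Put
$$m=t+1\{i>J\}+1\{l>J\},$$
and let $\mathcal B,\mathcal V$ be as in (3).

Multiplying the bounds (10) and $CR^t$ gives a polynomial in $R$ with coefficients $O(n^{-s})$. Its value at $R=\delta$ is $O(\mathcal B)$. So (8) gives
$$|T|\le C(\mathcal B+n^{-s}\delta^q).$$

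Each monomial in $T$ has $t+2$ factors of level $j$ or $j-1$, one of level $i$ and one of level $l$. It contains $u$ once and $v$ once. Estimate it with $\hat u$, $\hat v$ and independent copies of $\hat r$. Apply Lemma 7 with one factor of level $j$ serving as $\hat w$. This gives an unbiased estimator of $T$ with variance at most
$$\frac Cn\Big(\frac kn\Big)^{t+1}\frac{2^i}{n}\,\frac{2^l}{n}\le C\mathcal V .$$

Use this estimator if $\mathcal V^{1/2}\le\mathcal B$, and use zero otherwise. By Lemma 5(i) the root mean squared error is at most $C(n^{-\rho_m}+n^{-s}\delta^q)$. Sum over the $O(\log^3n)$ choices of $(j,i,l,t)$, and add $\hat\psi_1$ and the estimator from Step 1. ∎

*Proof of Proposition 4.* Use (7). On a box $Q$ of level $j-1$, choose a basis $z$ of the restriction of $\mathcal S_j$ that is orthonormal under $\mu(\cdot|Q)$. It has $2D$ uniformly bounded elements. Let the first $D$ span the restriction of $\mathcal S_{j-1}$.

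Let $\mathsf u,\mathsf v,\mathsf r$ be the averages of $uz$, $vz$, $rzz^T$ under $\mu(\cdot|Q)$, and put $\Gamma=I+\mathsf r$. A subscript $0$ denotes the leading block of size $D$. The contribution of $Q$ to the $j$th increment is $\mu(Q)$ times
$$\mathsf u^T\Gamma^{-1}\mathsf v-\mathsf u_0^T\Gamma_0^{-1}\mathsf v_0=\frac{\mathsf N}{\det\Gamma\,\det\Gamma_0}.$$
By Cramer's rule, $\mathsf N$ is a polynomial of degree at most $3D+1$ in $(\mathsf u,\mathsf v,\mathsf r)$, bilinear in $(\mathsf u,\mathsf v)$. The denominator is $1+O(\delta)$. So (5) gives $\mathsf N=O(k^{-s})$, where $k=2^j$.

Expand the reciprocal of the denominator in $\mathsf r$ to degree $M$. The term of degree $t$, summed over $Q$, is $O(k^{-s}\delta^t)$. Each estimated average, viewed as a step function on the boxes $Q$, has cost $2^{j-J}$, by the argument used for $\Pi_j\hat w$. Lemma 7 therefore gives an unbiased estimator of this term with variance $O\{n^{-1}(k/n)^{t+3D}\}$.

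Take $m=t+3D-1$ and $\lambda_b=\lambda_p=0$ in (3). The size is then $O(\delta^{-3D}\mathcal B)$ and the variance is $O(\mathcal V)$. Select terms as before; there are $O(\log n)$ of them. For the first term of (7), expand the inverse Gram matrices to degree $M$ and estimate with variance $O(1/n)$. All Taylor remainders sum to $O(\delta^{M+1})=O(n^{-1/2})$. ∎

## 5 Lower Bounds

Assume Condition N and put $w=E_\nu W$. The next lemma builds laws from $m+2$ fields of random signs. Of these, $m$ enter the density, one enters $b$ and one enters $p$. The functional depends only on the product of the fields.

**Lemma 8.** Fix $m\ge0$. Let $0<a\le1$, $n^{-1/2}\le\upsilon\le1$ and $k_b,k_p\in[n,k]$, with $k_b=k_p=k$ if $m=0$. Put $\varepsilon=k_b^{-s_b}k_p^{-s_p}a^m$, and suppose
$$ak_b^{-s_b}\le k^{-s_b},\qquad ak_p^{-s_p}\le k^{-s_p},\qquad n^{m+2}\varepsilon^2\le k^{m-1}k_bk_p. \tag{11}$$
Then there are two finitely supported priors on $\mathcal M$ with the following properties.

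(i) The functional $\psi$ is constant under each prior, and the two values differ by at least $c\upsilon\varepsilon$.

(ii) The two mixture laws of the sample are within total variation distance $1/4$.

(iii) For every law in either support, $|g-w|\le a$, and $g=w$ outside a set of volume at most $\upsilon$. If $m=0$, then $g\equiv w$.

(iv) Every such law has $\chi^2$ divergence at most $C\upsilon(a^2+k_b^{-2s_b}+k_p^{-2s_p})$ from $F^\circ$.

The proof is in the Appendix. By Le Cam's inequality, (i) and (ii) force a root mean squared error of at least $c\upsilon\varepsilon$ at some law in the supports.

*Proof of Theorem 1(b).* Take $\bar g\equiv w$. For the first bound, take $m,k,k_b,k_p$ from Lemma 5(ii), with $a=\delta$ and $\upsilon=1$. Then (11) holds, $\varepsilon=n^{-\rho_m}$ and $\|g-w\|_\infty\le\delta$.

For the second bound we may suppose $\rho(q)=s+q\tau$, so that $q\tau<1/2$. Take
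$$a=1,\qquad \upsilon=\delta^q,\qquad k_b=k_p=k=n^{(m+2)/(m+1)}.$$
Then (11) holds and $\|g-w\|_q\le\delta$. Moreover $\upsilon\varepsilon=n^{-s-q\tau-s/(m+1)}$. Choose $m$ with $s/(m+1)\le\eta$. ∎

## 6 Classes of Densities of Given Entropy

We now dispense with $\bar g$. Let $\mathcal G$ be a known class of functions with values in $[K^{-1},K]$ whose $L_2$ covering numbers satisfy
$$\log N(\epsilon,\mathcal G)\le A\epsilon^{-\gamma},\qquad 0<\epsilon\le1 . \tag{12}$$
Put $\tau=1/(2+\gamma)$, so that $n\delta^2=\delta^{-\gamma}$.

**Theorem 9.**

(a) For every such class, some estimator has root mean squared error at most $C\mathcal E_n(n^{-\tau})$ over the laws in $\mathcal M$ with $g\in\mathcal G$.

(b) Assume Condition N and $\beta_p\le2\beta_b$. For each $\eta>0$ there is a class, not depending on $n$ and satisfying (12) for some $A$, on which the minimax error is at least $cn^{-\rho(2)-\eta}$.

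A Hölder ball has $\gamma=d/\beta_g$, so part (a) contains the rate theorem of RLTV under exactly their condition (1). Since $\tau_*<(3-2\sqrt2)/2<1/11$, every class with $\gamma\le9$ permits the known-density rate. This covers, in any dimension, bounded sets of mixtures of indicators of half-spaces (van der Vaart and Wellner, 1996, Theorem 2.6.9).

*Proof.* (a) Take a $\delta$-net of $\mathcal G$ of size at most $\exp(An\delta^2)$, with values in $[K^{-1},K]$. Let $\bar g$ minimize $\int h^2dx-2\mathbb P_n[Wh]$ over the net, using half the sample. Let $h_0$ be the net point nearest to $g$.

The variable $W(h-h_0)(X)$ is bounded and has variance at most $C\|h-h_0\|_2^2$. By Bernstein's inequality, with probability at least $1-2e^{-n\delta^2}$,
$$|(\mathbb P_n-E)[W(h-h_0)]|\le C(\delta\|h-h_0\|_2+\delta^2)$$
for all $h$ in the net. On this event $\|\bar g-g\|_2^2\le C(\delta\|\bar g-g\|_2+\delta^2)$, so $\|\bar g-g\|_2\le C\delta$. Apply Theorem 2 to the other half of the sample and truncate the estimator to $[-K^3,K^3]$. The exceptional event is then negligible.

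(b) If $\rho(2)=\rho_0$, take $\mathcal G=\{w\}$ and use Lemma 8 with $m=0$. Otherwise use the priors from the proof of Theorem 1(b). We first check that the divergence in Lemma 8(iv) is $O(\delta^2)$.

If $\rho(2)=s+2\tau$, this holds because $\upsilon=\delta^2$. In the remaining case $m=1$, $\tau<\tau_*<s_p$, $k_p\ge n$ and $k_b=k=k_p\delta^{-1/s_p}$. Thus $k_p\ge\delta^{-1/s_p}$ and $k_b\ge\delta^{-2/s_p}\ge\delta^{-1/s_b}$, which suffices.

We next thin the priors by random selection, as in channel resolvability (Han and Verdú, 1993). Each likelihood ratio of the sample with respect to $(F^\circ)^n$ has second moment at most $\exp(Cn\delta^2)$. Draw $\lceil64\exp(Cn\delta^2)\rceil$ laws independently from a prior. Their average likelihood ratio is at expected $L_1$ distance at most $1/8$ from that of the full mixture. For each prior, fix a draw that attains this bound. The thinned mixtures are within total variation $1/2$ of each other, so the lower bound persists.

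Do this for all large $n$ that are powers of two, and let $\mathcal G$ consist of $w$ and all the selected functions $g$. Those selected at sample sizes with $n^{-\tau}\le\epsilon$ lie within $\epsilon$ of $w$. The others number at most $\exp(C\epsilon^{-\gamma})$. So (12) holds. The minimax risk over a fixed class is nonincreasing in $n$, which covers the remaining sample sizes. ∎

## Appendix

*Proof of Lemma 6.* We construct $\hat b$ from a subsample of size $n'\asymp n$. The estimator $\hat p$ is built in the same way from $V$ and another subsample of that size. The scheme is a stochastic version of nested iteration in multigrid methods (Hackbusch, 1985).

*Construction.* An integer $M_0$ and a small constant $c_*$ are chosen below. Put $J=\lfloor\log_2(c_*n')\rfloor$ and start from $h=0$. For $j=0,\dots,J$ in turn, perform $M_0$ updates
$$h\leftarrow h+K^{-2}\,\mathbb P_{n_j}\big[\Pi_j(\cdot,X)\{U-Wh(X)\}\big].$$
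Each update averages over $n_j=\lfloor n'2^{(j-J)/2}/(4M_0)\rfloor$ new observations. Fewer than $n'$ observations are used, and $2^j/n_j\le8M_0c_*$. The final $h$ is $\hat b$.

Let $b^{(j)}$ be the projection of $b$ onto $\mathcal S_j$ in $L_2(g\,dx)$, so that $\Pi_j[G(b-b^{(j)})]=0$. In terms of $e=h-b^{(j)}$, an update reads
$$e\leftarrow T_je+\xi,\qquad T_je=e-K^{-2}\Pi_j(Ge),$$
where $\xi$ has mean zero given the past. On $\mathcal S_j$ the operator $T_j$ acts box by box. It is self-adjoint with spectrum in $[0,\kappa]$, where $\kappa=1-K^{-4}$.

Define $|e|_j^2=\max_Q E\int_Qe^2d\mu/\mu(Q)$, the maximum being over boxes of level $j$. For $e\in\mathcal S_j$ we have $\sup_xEe(x)^2\le C|e|_j^2$. On passing to the next level,
$$|h-b^{(j+1)}|_{j+1}\le C_1|h-b^{(j)}|_j+C2^{-js_b}, \tag{13}$$
with $C_1=\sqrt2K$. The same holds for $Eh$. Choose $M_0$ so that $C_1^2\kappa^{M_0}\le2^{-2-s_p}$.

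*Bias.* Let $y_j=|Ee|_j$ at the end of level $j$. Each update contracts $Ee$ by $\kappa$. So (13) gives $y_{j+1}\le2^{-1-s_b}y_j+C2^{-js_b}$. Hence $y_J\le C2^{-Js_b}$, and the first claim follows from (5).

*Second moment.* The kernel bound gives $E\xi(x)^2\le C(2^j/n_j)(1+|e|_j^2)$. After an update the squared norm is therefore at most
$$\kappa^2|e|_j^2+CM_0c_*(1+|e|_j^2)\le\kappa|e|_j^2+1,$$
once $c_*$ is small. By (13), the squared norms $x_j$ at the ends of the levels satisfy $x_{j+1}\le x_j/2+C$. Thus $\sup_xEh(x)^2\le C$ at every step.

*Variance.* The difference $\hat b-E\hat b$ is the sum of the martingale differences $\xi$, each transformed by the later operators $T$. For a difference of level $j$, the product of those operators is not random and has norm at most $\kappa^{M_0(J-j)}\le2^{j-J}$.

Given the past, $\langle\xi,\phi\rangle$ is a centred average of $K^{-2}(\Pi_j\phi)(X)\{U-Wh(X)\}$. So its variance is at most $C\|\phi\|^2/n_j$. It follows that
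$$\mathrm{Var}\langle\hat b,\phi\rangle\le C\|\phi\|^2\sum_{j\le J}4^{j-J}/n_j\le C\|\phi\|^2/n .\qquad∎$$

*Proof of Lemma 8.* Constants may depend on $m$.

*Step 1: a submodel.* Write $b^\circ=E_\nu U/w$ and $p^\circ=E_\nu V/w$. By linear independence, the span of $W,U,V$ contains bounded functions $S_b,S_p$ with
$$E_\nu[(W,U,V)S_b]=(0,w,0),\qquad E_\nu[(W,U,V)S_p]=(0,0,w).$$
Let $r,u,v$ be uniformly small functions of $x$ with integral zero. The law with density
$$1+r(x)+u(x)S_b(z)+v(x)S_p(z) \tag{14}$$
with respect to $F^\circ$ has
$$g=w(1+r),\quad b=b^\circ+\frac u{1+r},\quad p=p^\circ+\frac v{1+r},\quad \psi=wb^\circ p^\circ+w\int\frac{uv}{1+r}\,dx .$$

*Step 2: the priors.* There are $m+2$ types, $t\in\{1,\dots,m,b,p\}$. For $t=1,\dots,m$ put $k_t=k$, $a_t=a$ and $S_t=1$. Put $a_b=k_b^{-s_b}$ and $a_p=k_p^{-s_p}$.

Let $Q$ be a cube whose side is $2^{-m-1}\upsilon^{1/d}$, rounded down to a power of two. For each type $t$, partition $Q$ into cubic cells whose side is $k_t^{-1/d}$, rounded down in the same way. These partitions are nested. Call the cells corresponding to $k$ *fine*.

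Fix a smooth $[0,1]$-valued function supported inside the unit cube and equal to one on a set of volume at least $5/6$. Let $\phi_t$ be the sum of its rescaled copies on the cells of type $t$. There are at most three distinct functions $\phi_t$, so all of them equal one on at least half of $Q$.

Give each cell of each type a sign, and write $\omega_t(y)$ for the sign of the type $t$ cell containing $y$. Let $(\sigma,\omega)$ be uniform over the configurations with $\sigma=\pm1$ and
$$\prod_t\omega_t(y)=\sigma\quad\text{for all }y\in Q. \tag{15}$$
The sign $\sigma$ is uniform, and the two priors are the laws given $\sigma=1$ and $\sigma=-1$.

Place $2^{m+1}$ disjoint translates of $Q$ in the unit cube. Index them by the sign vectors $(\zeta_t)$ with $\prod_t\zeta_t=1$. Their total volume is at most $\upsilon$. At the point of translate $\zeta$ corresponding to $y$, set
$$F_t=c_1a_t\,\zeta_t\,\omega_t(y)\,\phi_t(y),$$
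where $c_1>0$ is a small constant. Elsewhere set $F_t=0$. In (14) take $r=F_1+\dots+F_m$, $u=F_b$ and $v=F_p$. These integrate to zero because each $\zeta_t$ sums to zero over the translates.

For small $c_1$, Ai), Aii), (iii) and (iv) are immediate. To check Aiii), write $u/(1+r)=u-ur/(1+r)$. The derivatives of order $l$ of the two terms are $O(c_1a_bk_b^{l/d})$ and $O(c_1a_b\,a\,k^{l/d})$. By interpolation and (11), both terms have Hölder norm $O(c_1)$ at exponent $\beta_b$. The argument for $p$ is the same.

*Step 3: the functional.* Fix $y$. As $\zeta$ varies, the vector $(\zeta_t\omega_t(y))_t$ runs through all sign vectors with product $\sigma$. So the sum of $uv/(1+r)$ over the translates is
$$2\sigma c_1^2a_ba_p\,\phi_b(y)\phi_p(y)\sum_{\eta\in\{\pm1\}^m}\frac{\eta_1\cdots\eta_m}{1+x(\eta_1+\dots+\eta_m)},\qquad x=c_1a\phi_1(y).$$
For $m=0$ the last sum is one. For $m\ge1$ it is an $m$th central difference of $t\mapsto1/(1+t)$. It therefore equals $(-2x)^mm!/(1+x')^{m+1}$ for some $|x'|\le mx$. The expression depends on the signs only through $\sigma$, and it does not change sign with $y$. Integrating over $Q$ proves (i).

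*Step 4: reduction to noisy signs.* Let $C_S=\max_t\|S_t\|_\infty$ and $\vartheta_t=(m+2)C_Sc_1a_t$. For small $c_1$ we have $\vartheta_t\le1/2$. An observation from (14) can be generated as follows.

First choose a type $t$ uniformly. Then choose either a cell of that type, with probability equal to the total volume of its translates, or the region outside all translates. In the latter case, draw from $F^\circ$ conditioned on that region. In the former case, draw a sign $Y$ whose mean is $\vartheta_t$ times the sign of the cell. Then draw $(X,Z)$ on the translates of the cell, with $F^\circ$-density proportional to $1+Y\zeta_t\phi_tS_t/C_S$.

The normalizing constant does not depend on $Y$, and averaging over $Y$ and $t$ returns (14). The last draw does not otherwise involve $\omega$. It thus suffices to prove (ii) when each observation consists of the type, the cell and $Y$. The total variation distance equals $E|E[\sigma|\text{data}]|$, which is at most $I^{1/2}$, where
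$$I=E\big(E[\sigma|\text{data}]^2\big).$$

*Step 5: comparison with erasures.* We use the information-percolation argument of Abbe and Boix-Adserà (2018) and Polyanskiy and Wu (2018). Replace one noisy sign $Y$ by a report that reveals the true sign $\xi$ of its cell with probability $\vartheta_t^2$, and reveals nothing otherwise.

Condition on all types and cells and on the other reports. Under this conditioning put $z=E\xi$ and $\chi=\mathrm{Cov}(\sigma,\xi)$. Since $Y$ is binary, observing it raises the second moment of the posterior mean of $\sigma$ by $\vartheta_t^2\chi^2/(1-\vartheta_t^2z^2)$. The new report raises it by $\vartheta_t^2\chi^2/(1-z^2)$, which is no smaller. Both gains are zero if $|z|=1$. So replacing all the observations, one at a time, cannot decrease $I$.

In the resulting experiment, the set of revealed signs is chosen independently of $(\sigma,\omega)$. Suppose no fine cell has all $m+2$ of its signs revealed. Then the cells carrying an unrevealed sign cover $Q$, and the maximal ones partition $Q$. Reverse one unrevealed sign on each maximal cell, and reverse $\sigma$. This is a bijection of the configurations satisfying (15) that leaves the data unchanged. So $E[\sigma|\text{data}]=0$ in this case.

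A given observation reveals a given sign of type $t$ with probability at most $Cc_1^2a_t^2/k_t$. Distinct signs need distinct observations, and there are at most $Ck$ fine cells. A union bound and (11) give
$$I\le Ck\,n^{m+2}\prod_t\frac{c_1^2a_t^2}{k_t}=Cc_1^{2m+4}\,\frac{n^{m+2}\varepsilon^2}{k^{m-1}k_bk_p}\le Cc_1^{2m+4}.$$
For small $c_1$ this is at most $1/16$, which proves (ii). ∎

## References

Abbe, E. and Boix-Adserà, E. (2018). An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

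*Extrapolation beyond overlap: Minimax risk and model sensitivity.* Preprint, arXiv:2612.45279.

Hackbusch, W. (1985). *Multi-Grid Methods and Applications.* Springer.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39, 752–772.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

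Polyanskiy, Y. and Wu, Y. (2018). Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.* 45, 1951–1987.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2016). Technical report: Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:1601.05820.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* 3, 1305–1321.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes.* Springer.
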